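# FROM MARKOV TO BAYES WITHOUT FILLING IN: Sparse Directed Approximations of Attractive Networks of Bounded Strength

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many parents a Bayes network needs in order to replace a Markov network, when a small loss per variable is tolerated. Let $P$ be a Markov net on $n$ binary variables whose interactions are *attractive* (log-supermodular) and have total strength at most $B$ at each variable. The graph and the individual biases are arbitrary. We prove that, for every $\varepsilon>0$ and every ordering of the variables, some Bayes net $Q$ in that ordering satisfies $P(x)\le e^{\varepsilon n}Q(x)$ for all $x$. Its number of parents is bounded by a doubly exponential function of $B$ and $\varepsilon$ alone. On graphs of bounded degree, $Q$ can be found in polynomial time, and $P$ is recovered exactly by clamping $n$ local auxiliary variables, an event of probability at least $e^{-\varepsilon n}$.

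Attraction cannot be dropped. From positive multiples of any one non-attractive interaction, together with biases, we build nets of bounded degree and strength whose relative entropy from every Bayes net with at most $cn$ parents per node is at least $cn$, for some $c>0$.

## 1. INTRODUCTION: the Price of Directing a Network

Markov nets and Bayes nets have complementary merits. A Markov net describes symmetric influences, such as those between partners in a contact network, without saying which party comes first. A Bayes net requires an ordering, but its parameters are measurable conditional probabilities, it has no unknown normalizing constant, and it can be sampled in one pass. One would like to describe a domain in the first language and compute in the second.

Pearl [1986] gives two translations. The first fills in the graph until it is chordal. On an expander of degree three, this creates a clique containing a fixed fraction of all the variables. The second attaches auxiliary variables and clamps them at fixed values. The network then stays sparse, but the clamped event is typically exponentially improbable, and computing its probability is the original normalization problem. In the same paper Pearl observes that the sparsity of a Bayes net may be destroyed by a change of ordering.

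These difficulties concern exact translation. Suppose we accept a loss of $\varepsilon$ in log-probability per variable. Three questions then arise:

1. For which interactions does a bounded number of parents suffice, whatever the graph?
2. Must the ordering be chosen with care?
3. Can the loss be repaired by clamping, at a small cost in probability?

We answer these questions for binary variables and interactions of bounded strength, the third for graphs of bounded degree. The interactions that admit sparse translation are exactly the attractive ones. For these, every ordering works, and the exponential rate of the clamping cost can be made as small as we please.

The related guarantees known to us restrict either the graph or the long-range correlations. A lattice can be cut into blocks at little cost. On graphs that cannot be cut in this way, entropy has been expressed through local conditional entropies under uniqueness or spatial mixing hypotheses [Alpeev, 2017], [Austin & Podder, 2018]. The normalizing constant is determined to leading order by the Bethe formula for tree-like ferromagnets with aligned biases [Dembo & Montanari, 2010]. The mean-field formula does the same when each variable has many weak neighbors [Basak & Mukherjee, 2017], [Jain, Koehler & Risteski, 2019]. For general attractive nets there are one-sided bounds [Ruozzi, 2012], [Djolonga & Krause, 2014], [Shpakova & Bach, 2016].

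Pairwise ferromagnets with aligned biases admit far sharper estimates of the normalizing constant [Jerrum & Sinclair, 1993], though these supply no sparse network. With biases of both signs, such estimates are as hard as approximately counting independent sets in bipartite graphs [Goldberg & Jerrum, 2007]. Directed substitutes for Markov fields are also used in spatial statistics [Carter & Calder, 2024].

Our approximation theorem restricts neither the graph nor the correlations. The bound on strength may be any constant, so the theorem applies on expanders, at critical points, and where several phases coexist. Its core is a proof that the conditional-entropy bounds of [Globerson & Jaakkola, 2007] and [Poulin & Hastings, 2011] become tight per variable, uniformly over attractive nets of bounded degree and strength.

Section 2 states the approximation theorem. Section 3 proves the entropy inequality behind it. Section 4 constructs the Bayes net and its auxiliary variables. Section 5 proves that attraction is necessary.

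## 2. ATTRACTIVE NETS

### 2.1 Definitions and the Main Theorem

All logarithms are natural. $H$ denotes entropy, $D(\cdot\|\cdot)$ denotes relative entropy, and $t_+=\max(t,0)$.

**Definition:** A *Markov net* on $\{0,1\}^n$ is a distribution

$$P(x)=\frac{e^{V(x)}}{Z},\qquad V(x)=\sum_i a_ix_i+\sum_C g_C(x_C).\tag{1}$$

The *biases* $a_i$ are arbitrary real numbers. Each *interaction* $g_C$ depends on a set $C$ of at least two variables and is normalized by $g_C(0)=0$. The graph $G$ of the net links any two variables that share an interaction. Writing $w_C=\max g_C-\min g_C$, we call $\max_i\sum_{C\ni i}w_C$ the *strength* of the net.

**Definition:** An interaction $g$ is *attractive* if

$$g(x\vee y)+g(x\wedge y)\ge g(x)+g(y)\quad\text{for all }x,y.$$

Equivalently, all its mixed second differences are non-negative. A net is attractive if all its interactions are.

A Bayes net in the ordering $1,\dots,n$ is a product of conditional probability tables, $Q(x)=\prod_iQ_i(x_i\mid x_{S_i})$, with parent sets $S_i\subseteq\{1,\dots,i-1\}$. As in [Chow & Liu, 1968],

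$$D(P\|Q)\ \ge\ \sum_iH_P(X_i\mid X_{S_i})-H_P(X),\tag{2}$$

with equality when the tables are the conditional probabilities of $P$.

**Theorem 1:** For all $B,\varepsilon>0$ there is an integer $k$ with the following property. For every attractive Markov net $P$ on $\{0,1\}^n$ of strength at most $B$, and every ordering of its variables, there is a Bayes net $Q$ in that ordering, with at most $k$ parents per node, such that

$$P(x)\le e^{\varepsilon n}Q(x)\quad\text{for all }x.\tag{3}$$

The proof is completed in Section 4.2.

**Remark-1:** Eq. (3) implies $D(P\|Q)\le\varepsilon n$. By (2), this weaker bound survives if the tables are replaced by the true conditional probabilities $P(x_i\mid x_{S_i})$.

**Remark-2:** For fixed $k$, some loss proportional to $n$ is unavoidable. Take disjoint copies of a complete attractive net on $k+2$ variables, with equal nonzero pairwise interactions. The last variable of each copy depends on $k+1$ predecessors, so each copy contributes a positive constant to (2).

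**Remark-3:** Our $k$ is doubly exponential in a polynomial of $B/\varepsilon$. We make no claim that it is of practical size.

### 2.2 Illustration

In the disease example of [Pearl, 1986], each couple receives one compatibility value when the partners' states agree and another when they differ. The net is attractive when agreement is favored. Let each of $n$ persons have three partners, let the ratios of the two values be bounded, and give each person an arbitrary susceptibility $a_i$.

If the contact graph is an expander and the couplings are strong, the whole population may switch between a healthy and an infected phase, so that distant persons are strongly correlated. Nevertheless, we may list the persons alphabetically and predict each from a bounded number of earlier ones, losing at most $\varepsilon$ per person.

## 3. A LOCAL BOUND ON THE NORMALIZING CONSTANT

In this section $P$ is attractive, has strength at most $B$, and is ordered $1,\dots,n$. We write $N_t(i)$ for the set of variables within distance $t$ of $i$ in $G$, and

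$$S_i^t=\{j<i:\ j\in N_t(i)\}.$$

### 3.1 Entropy as a Random Reward

We use a form of the sequential perturbation formula of [Hazan & Jaakkola, 2012]. Let $\gamma_1,\dots,\gamma_n$ be independent *logistic* variables, each distributed as $\log\frac{1-u}{u}$ with $u$ uniform on $(0,1)$. Direct integration gives

$$E(t+\gamma_i)_+=\log(1+e^t).\tag{4}$$

Let $E_i$ denote integration over $\gamma_{i+1},\dots,\gamma_n$. A random vector is *adapted* if its $i$-th coordinate is a function of $\gamma_1,\dots,\gamma_i$.

**Lemma 1:** Every adapted $X\in\{0,1\}^n$ satisfies $E[V(X)+\sum_i\gamma_iX_i]\le\log Z$.

**Proof:** Put $\Phi_i(x_1,\dots,x_i)=\log\sum_{x_{i+1},\dots,x_n}e^{V(x)}$. By (4),

$$E\max_{x_i}\,[\Phi_i(x_1,\dots,x_i)+\gamma_ix_i]=\Phi_{i-1}(x_1,\dots,x_{i-1}).$$

Since $\gamma_i$ is independent of $X_1,\dots,X_{i-1}$, it follows that $E[\Phi_i(X)+\gamma_iX_i]\le E\Phi_{i-1}(X)$. Sum over $i$, using $\Phi_0=\log Z$ and $\Phi_n=V$. *Q.E.D.*

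### 3.2 Replacing Interactions by Local Prices

We next bound each interaction by a linear function whose coefficients depend only on nearby rewards. This is the step that requires attraction. It combines the greedy vectors of [Lovász, 1983] with online gradient ascent [Zinkevich, 2003]. The resulting certificate is akin to the dual bounds of stochastic control [Brown, Smith & Sun, 2010].

**Lemma 2:** For every integer $T\ge1$ there are measurable functions $\lambda_{C,i}(\gamma)$, $i\in C$, with the following properties.

i. $|\lambda_{C,i}|\le w_C$, and $\lambda_{C,i}$ depends only on the $\gamma_j$ with $j\in\bigcap_{l\in C}N_T(l)$.

ii. $g_C(x_C)\le\sum_{i\in C}\lambda_{C,i}(\gamma)\,x_i$ for all $x$ and $\gamma$.

iii. With $\lambda_i=\sum_{C\ni i}\lambda_{C,i}$,

$$\sum_iE\,(a_i+\gamma_i+E_i\lambda_i)_+\ \le\ \log Z+\frac{2Bn}{\sqrt T}.\tag{5}$$

**Proof:** Identify binary vectors with sets. Given $y\in[0,1]^n$, list $C$ as $i_1,i_2,\dots$ in decreasing order of $y$, breaking ties by index. Define

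$$\ell_{C,i_s}(y)=g_C(\{i_1,\dots,i_s\})-g_C(\{i_1,\dots,i_{s-1}\}).$$

For an attractive function, the gain from adding an element grows with the set to which it is added. Adding the elements of $x_C$ in the listed order therefore gives

$$g_C(x_C)\le\sum_{i\in C}\ell_{C,i}(y)\,x_i.\tag{6}$$

Equality holds when $x$ is a level set $\{i:y_i>\theta\}$, since $x_C$ is then an initial segment of the list.

We now construct adapted vectors $y^1,\dots,y^T\in[0,1]^n$. Given $y^t$, put

$$c_i^t=a_i+\gamma_i+E_i\sum_{C\ni i}\ell_{C,i}(y^t).$$

The last term has absolute value at most $B$. The rule for coordinate $i$ has two cases.

- If $|a_i+\gamma_i|>B$, every $c_i^t$ has the sign of $a_i+\gamma_i$. For all $t$, take $y_i^t=1$ if this sign is positive and $y_i^t=0$ otherwise.
- If $|a_i+\gamma_i|\le B$, then $|c_i^t|\le2B$. Take $y_i^1=0$, and let $y_i^{t+1}$ be the point of $[0,1]$ nearest to $y_i^t+\tau c_i^t$, where $\tau=1/(2B\sqrt T)$.

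In the second case, for $z\in\{0,1\}$,

$$(y_i^{t+1}-z)^2\le(y_i^t-z)^2-2\tau c_i^t(z-y_i^t)+4\tau^2B^2.$$

Summing over $t$ gives $\sum_tc_i^t(z-y_i^t)\le2B\sqrt T$. Thus, in both cases,

$$\Big(\sum_tc_i^t\Big)_+\le\sum_tc_i^ty_i^t+2B\sqrt T.\tag{7}$$

For each $\theta\in(0,1)$, the level set $\{i:y_i^t>\theta\}$ is adapted. Apply Lemma 1 to it, use equality in (6), and integrate over $\theta$. Since $y_i^t$ depends only on $\gamma_1,\dots,\gamma_i$, the result is

$$\sum_iE\,c_i^ty_i^t\le\log Z.\tag{8}$$

Set $\lambda_{C,i}=\frac1T\sum_t\ell_{C,i}(y^t)$. Then (6) gives (ii), while (7) and (8) give (iii). By induction, $y_j^t$ depends only on the rewards in $N_{t-1}(j)$, which gives (i). *Q.E.D.*

### 3.3 The Entropy Inequality

Fix integers $T,M\ge1$, and put

$$R=2TM,\qquad b=\max_i|N_T(i)|,\qquad W_i=N_{R+T}(i).$$

**Definition:** A *consistent family* $\nu$ consists of a distribution on the configurations of each window $W_i$, any two of which agree on their common variables.

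The family need not come from a joint distribution. Expectations and entropies involving a single window are nevertheless unambiguous. We define $E_\nu V$ term by term from (1).

**Theorem 2:** If $P$ is attractive and has strength at most $B$, every consistent family satisfies

$$E_\nu V+\sum_iH_\nu(X_i\mid X_{S_i^R})\ \le\ \log Z+Bn\Big(\frac2{\sqrt T}+4\sqrt{\frac bM}\Big).\tag{9}$$

The idea is to manufacture rewards that account for the local conditional entropies of $\nu$. These rewards may be far from jointly independent. They need only be nearly independent within the neighborhoods that the prices of Lemma 2 can see.

**Proof:**

*1. Choosing a radius.* The sum $\sum_jH_\nu(X_j\mid X_{S_j^t})$ is non-increasing in $t$ and lies in $[0,n\log2]$. Hence, for some $r\in\{0,2T,\dots,2T(M-1)\}$, the non-negative numbers

$$\eta_j=H_\nu(X_j\mid X_{S_j^r})-H_\nu(X_j\mid X_{S_j^{r+2T}})$$

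satisfy $\sum_j\eta_j\le n\log2/M$. Put

$$p_j=\nu(X_j=1\mid X_{S_j^r}),\qquad p_j'=\nu(X_j=1\mid X_{S_j^{r+2T}}).$$

*2. Manufacturing the rewards.* Take independent uniform variables $\xi_j$, independent of $X$. Define

$$u_j=\begin{cases}p_j\xi_j&\text{if }X_j=1,\\ p_j+(1-p_j)\xi_j&\text{if }X_j=0,\end{cases}\qquad\tilde\gamma_j=\log\frac{1-u_j}{u_j}.$$

For all $j\in N_T(i)$ these quantities are defined within the window $W_i$. Given $X_{S_j^r}$, the variable $u_j$ is uniform, and $X_j=1$ exactly when $u_j\le p_j$. Thus $\tilde\gamma_j$ is logistic, and

$$E\,\tilde\gamma_jX_j=E\int_0^{p_j}\log\frac{1-u}u\,du=H_\nu(X_j\mid X_{S_j^r}).$$

Apply Lemma 2(ii) at $\tilde\gamma$. By Lemma 2(i), the expectation of each term $\lambda_{C,i}(\tilde\gamma)X_i$ can be computed in any window $W_l$ with $l\in C$. As $r\le R$, the left side of (9) is at most

$$\sum_iE\,\big(a_i+\tilde\gamma_i+\lambda_i(\tilde\gamma)\big)X_i.\tag{10}$$

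*3. Local independence.* Fix $i$ and work in $W_i$. Consider the joint law of $X_i$ and $(\tilde\gamma_j)_{j\in N_T(i)}$. We compare it with an *ideal* law, generated as follows. First draw the rewards with $j\le i$ as independent logistic variables. Next draw $X_i$ from its actual conditional law given those rewards. Finally draw the rewards with $j>i$ as fresh independent logistic variables.

Everything that precedes $\tilde\gamma_j$ in this sequence is a function of $X_{S_j^{r+2T}}$ and of the $\xi_l$ with $l<j$. Given these, the actual density of $u_j$ is $p_j'/p_j$ below $p_j$ and $(1-p_j')/(1-p_j)$ above it. Its expected relative entropy from the uniform density is

$$E\Big[p_j'\log\frac{p_j'}{p_j}+(1-p_j')\log\frac{1-p_j'}{1-p_j}\Big]=\eta_j.$$

By the chain rule and convexity, the relative entropy of the actual law from the ideal law is at most $\sum_{j\in N_T(i)}\eta_j$. Pinsker's inequality bounds their total variation distance by

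$$\delta_i=\Big(\tfrac12\sum_{j\in N_T(i)}\eta_j\Big)^{1/2}.$$

Each $j$ lies in at most $b$ of these neighborhoods. Hence the Cauchy–Schwarz inequality gives

$$\sum_i\delta_i\le n\sqrt{\frac{b\log2}{2M}}.\tag{11}$$

*4. Comparison.* Define functions of the rewards by

$$\mu_i=E_i\lambda_i,\qquad\psi_i=(a_i+\gamma_i+\mu_i)_+-(a_i+\gamma_i)_+.$$

Evaluating them at $\tilde\gamma$, we have

$$(a_i+\tilde\gamma_i+\lambda_i)X_i\ \le\ (a_i+\tilde\gamma_i)_++\big[\psi_i+(\lambda_i-\mu_i)X_i\big].$$

The first term has the same expectation under both laws. The bracket lies in $[-3B,3B]$, so its two expectations differ by at most $6B\delta_i$. Under the ideal law, $(\lambda_i-\mu_i)X_i$ has mean zero, because the later rewards are independent of $X_i$ and the earlier rewards taken together.

The $i$-th term of (10) is therefore at most $E(a_i+\gamma_i+E_i\lambda_i)_++6B\delta_i$. Now use (5), (11) and $6\sqrt{(\log2)/2}<4$. *Q.E.D.*

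## 4. CONSTRUCTING THE BAYES NETWORK

### 4.1 Bounded Degree and Clamping

**Theorem 3:** For all $B,\Delta,\varepsilon>0$ there is a radius $L$ with the following property. Let $P$ be an attractive net on $\{0,1\}^n$ of strength at most $B$ and degree at most $\Delta$, with any ordering. Then there are a Bayes net $Q$ in that ordering and childless binary auxiliary nodes $A_1,\dots,A_n$ such that:

i. the parents of $X_i$ and of $A_i$ lie in $N_L(i)$;

ii. given $A_1=\dots=A_n=1$, the law of $X$ is exactly $P$;

iii. $\Pr(A_1=\dots=A_n=1)\ge e^{-\varepsilon n}$.

In particular, (3) holds. For fixed $B,\Delta,\varepsilon$ and rational $a_i,g_C$, the network can be computed in polynomial time, together with a number $\Gamma\in[\log Z,\ \log Z+\varepsilon n]$. Real quantities are computed to any prescribed precision.

**Proof:** Choose $T$, and then $M$, so that the error in (9) is at most $\varepsilon n/2$. This choice is independent of $n$, since $b\le(\Delta+1)^T$. Let $L=R+T$. For positive tables with parent sets $S_i^R$, define

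$$f_i=a_ix_i+\sum_{C:\ \min C=i}g_C(x_C)-\log Q_i(x_i\mid x_{S_i^R}),\qquad\Gamma(Q)=\max_\nu\sum_iE_\nu f_i.$$

The maximum is over the compact convex set of consistent families. The sum is linear in $\nu$ and convex in the tables, and its infimum over the tables is the left side of (9). The minimax theorem [Sion, 1958] and Theorem 2 therefore give

$$\inf_Q\Gamma(Q)\le\log Z+\varepsilon n/2.$$

Choose $Q$ with $\Gamma=\Gamma(Q)<\log Z+\varepsilon n$.

The maximization defining $\Gamma$ is a linear program. Dualizing its consistency constraints yields functions $m_{ij}=-m_{ji}$ of the variables in $W_i\cap W_j$ such that $\phi_i=f_i+\sum_jm_{ij}$ satisfies

$$\sum_i\max\phi_i=\Gamma,\qquad\sum_i\phi_i(x)=V(x)-\log Q(x).$$

Give $A_i$ the parents $W_i$ and the table $\Pr(A_i=1\mid x)=\exp(\phi_i(x)-\max\phi_i)$. Then

$$\Pr(X=x,\ A_1=\dots=A_n=1)=e^{V(x)-\Gamma}.\tag{12}$$

This proves (ii). It also shows that the clamped event has probability $Ze^{-\Gamma}$, which gives (iii) and $\Gamma\ge\log Z$. Since (12) is at most $Q(x)$, (3) follows.

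For the computation, restrict the table entries to $[\zeta,1-\zeta]$, with $\zeta$ a small constant. Replacing each entry $q$ by $(1-2\zeta)q+\zeta$ shows that this raises the infimum by at most $-n\log(1-2\zeta)$. The restricted domain is a box of dimension $O(n)$ and diameter $O(\sqrt n)$. On it, $\Gamma$ is convex, with subgradients of norm $O(\sqrt n)$, each obtained from a linear program of size $O(n)$.

Projected subgradient descent thus comes within $\varepsilon n/8$ of the restricted minimum in a constant number of steps. Rounding the objectives of the linear programs changes $\Gamma$ by as little as we please. Eq. (12) remains exact for any antisymmetric $m_{ij}$, provided $\Gamma$ is taken to be $\sum_i\max\phi_i$. *Q.E.D.*

**Corollary 1:** Fix $B,\Delta,\varepsilon$. For the nets of Theorem 3, one can sample from $P$ in expected time $e^{\varepsilon n}$ times a polynomial in the input size. One can also estimate $Z$ within a factor $1\pm\delta$, with probability at least $3/4$, in $\delta^{-2}$ times such a bound.

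**Proof:** Sample the network forward until all $A_i$ equal $1$. For the estimate, multiply $e^\Gamma$ by the frequency of this event in $O(e^{\varepsilon n}\delta^{-2})$ trials and apply Chebyshev's inequality. *Q.E.D.*

### 4.2 Arbitrary Graphs

**Proof of Theorem 1:** We may assume $\varepsilon\le1\le B$ and $w_C>0$. We thin the net in three steps, each of which preserves attraction and changes $V$ by at most $\varepsilon n$ everywhere.

First, delete the interactions with $|C|>B/\varepsilon$. Since $\sum_C|C|w_C\le Bn$, their total weight $\sum w_C$ is at most $\varepsilon n$.

Second, let $K=12B/\varepsilon^2$. Draw independent Poisson variables $J_C$ with means $Kw_C$, and replace $g_C$ by $J_Cg_C/(Kw_C)$. Let $\Lambda(x)$ be the resulting change in $V(x)$. We have $|g_C|\le w_C$, and $e^t-1-t\le t^2$ for $|t|\le1$. Hence

$$E\,e^{sK\Lambda(x)}\le e^{s^2KBn}\qquad(|s|\le1).$$

Taking $s=\pm\varepsilon/(2B)$ gives $\Pr(|\Lambda(x)|>\varepsilon n)\le2e^{-3n}$. With probability greater than $1/2$, therefore, $|\Lambda(x)|\le\varepsilon n$ for all $2^n$ configurations.

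Third, put $d_i=\sum_{C\ni i}J_C$ and $d=2(KB^2+B)/\varepsilon$. Delete every interaction containing a variable with $d_i>d$. The deleted weight is at most $\sum_id_i^2/(Kd)$, whose expectation is at most $\varepsilon n/2$. It is thus at most $\varepsilon n$ with probability at least $1/2$.

Some outcome meets both requirements. It gives an attractive net $P'$ of strength at most $d/K$ and degree at most $dB/\varepsilon$, with $|V'-V|\le3\varepsilon n$. Hence $P\le e^{6\varepsilon n}P'$. Theorem 3, applied to $P'$, gives $P\le e^{7\varepsilon n}Q$, and we rescale $\varepsilon$.

In this application, $T$ and the degree are polynomial in $B/\varepsilon$. The radius $R$ is then exponential in such a polynomial, and $k$ is doubly exponential. *Q.E.D.*

## 5. HOW NECESSARY IS ATTRACTION?

**Definition:** Let $g$ be a function of finitely many binary arguments. A *$g$-net* is a Markov net with arbitrary biases in which every interaction is, up to an additive constant, a positive multiple of $g$ applied to distinct variables.

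**Theorem 4:** If $g$ is not attractive, there are constants $B,\Delta,c>0$ and arbitrarily large $g$-nets $P$, of strength at most $B$ and degree at most $\Delta$, such that

$$D(P\|Q)\ge cn$$

for every Bayes net $Q$ on the same $n$ variables, in any ordering, with at most $cn$ parents per node.

Consequently, any clamping of childless auxiliary nodes that turns such a $Q$ into $P$ has probability at most $e^{-cn}$.

We build $P$ from noisy parity checks. The use of expansion follows the lower bounds of proof complexity [Ben-Sasson & Wigderson, 2001]. The use of threshold units to express parity is familiar from Boltzmann machines [Martens et al., 2013].

### 5.1 An Expanding System of Checks

We identify subsets of $\{1,\dots,m\}$ with vectors over $GF(2)$, and we use the following standard fact [Hoory, Linial & Wigderson, 2006, Section 4.6]. For some $\rho\in(0,1/9]$ and arbitrarily large $m$, there are $m$ sets of size $40$, with each point in $40$ of them, such that any $t\le\rho m$ of the sets cover at least $38t$ points.

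Keep $m-1$ of the sets and write them in the basis $\{j,j+1\}$ of the even vectors. In the resulting square matrix, alter the diagonal entries one at a time so that every leading principal minor equals $1$. This is possible because each such minor is affine in its last diagonal entry, with the previous minor as coefficient.

The altered sets, which we call *rows*, form a basis of the even vectors. Each has even size between $38$ and $42$, and each point lies in at most $42$ rows. Every collection $I$ of at most $\rho m$ rows satisfies

$$\Big|\bigcup I\Big|\ge36|I|.\tag{13}$$

Let $X\in\{0,1\}^m$ have probability proportional to $e^{-\beta t}$, where $t$ is the number of rows on which $X$ has odd sum. The row parities are independent, each being odd with probability $p=1/(1+e^\beta)$. Call a vector *short* if it is a sum of at most $\rho m/4$ rows.

**Lemma 3:** Let $e\subseteq U\subseteq\{1,\dots,m\}$, and suppose $w\cdot e=0$ for every short $w\subseteq U$. Then the laws of $X_U$ and $X_U+e$ differ in total variation by at most $2^{|U|}(1-2p)^{\rho m/4}$.

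**Proof:** The Fourier coefficient $E(-1)^{w\cdot X}$ equals $(1-2p)^t$ if $w$ is a sum of $t$ distinct rows. It vanishes if $w$ is odd, since complementing $X$ preserves its law. The two laws have different coefficients only where $w\cdot e=1$. Sum the absolute values of those coefficients. *Q.E.D.*

### 5.2 Checks Made of Repulsive Links

A *repulsive link* is an interaction $-Jxy$ with $J>0$.

**Lemma 4:** Given $d$ and $\beta$, for all sufficiently large $\alpha$ there are $\theta_0,\dots,\theta_{d-1}\ge\alpha$ and a real $\alpha'$ such that

$$\sum_{z\in\{0,1\}^d}\exp\Big(\sum_l\theta_lz_l(s-l-\tfrac12)-\alpha s^2+\alpha's\Big)\tag{14}$$

is proportional to $e^{-\beta(s\bmod2)}$ for $s=0,\dots,d$.

**Proof:** It suffices to match the second differences of the logarithms, since $\alpha'$ adjusts the slope. Write $\theta_l=2\alpha+v_l$ with $v_0=0$, and use $\log(1+e^t)=t_++\log(1+e^{-|t|})$. The conditions become

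$$\tfrac12(v_{s-1}+v_s)=(-1)^{s+1}2\beta-\omega_s(v),\qquad s=1,\dots,d-1,$$

where $\omega_s(v)$ is the second difference at $s$ of $\sum_l\log(1+e^{-\theta_l|s-l-1/2|})$.

On the box $|v_l|\le2d(2\beta+1)$, a large $\alpha$ ensures $\theta_l\ge\alpha$ and $|\omega_s|\le1$. Solving the triangular system on the left, with the right side held fixed, then maps the box continuously into itself. Brouwer's theorem supplies a solution. *Q.E.D.*

Attach such *threshold variables* $z_l$ to every row, with $d$ the size of the row, $s$ the sum of $x$ on it, and $\alpha\ge\beta$. After the values of each $z_l$ are interchanged, the exponent in (14) consists of biases and repulsive links. We obtain a repulsive net $P_0$ on at most $43m$ variables, whose degree and strength are bounded independently of $m$.

Under $P_0$, the vector $X$ has the law of Section 5.1. Given $X$, the threshold variables are independent, and each has a law depending only on its own row. In the original labeling, $z_l$ equals the indicator of $s>l$ except with probability at most $e^{-\alpha/2}$. With $h$ the binary entropy function and $\beta$ large,

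$$H(P_0)\le\log2+m\,h(p)+42m\,h(e^{-\beta/2}).\tag{15}$$

Thus $P_0$ has very little entropy. We next show that a Bayes net with few parents cannot take advantage of this.

### 5.3 Many Variables Are Unpredictable

The *scope* of $X_j$ is $\{j\}$, and the scope of a threshold variable is its row. Given a directed acyclic graph on the variables of $P_0$, call a variable *predicted* if some function of its parents guesses it with error probability at most $2^{-44}$.

**Lemma 5:** For every sufficiently large $\beta$ there is $c_0>0$ such that, for large $m$, every directed acyclic graph with at most $c_0m$ parents per node leaves at least $\rho m/42$ variables unpredicted.

**Proof:** Choose $c_0$ so that the bound of Lemma 3 is $o(1)$ whenever $|U|\le42(c_0m+1)$.

*1. The law on one row.* Suppose a short vector contained in a row $\sigma$ uses $t\ge1$ other rows. Every point of those rows outside $\sigma$ must occur in at least two of them. Together with $\sigma$, they therefore cover at most $42+21t$ points, contradicting (13).

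Thus the only short vectors inside $\sigma$ are $0$ and $\sigma$. By Lemma 3, all even configurations of $X_\sigma$ have the same probability up to $o(1)$. Their total probability is $1-p\ge1/2$, so each has probability at least $2^{-42}-o(1)$.

*2. Prediction requires a short vector.* Let $v$ be a predicted variable with scope $\sigma$, and let $U$ be the union of the scopes of its parents. Suppose $e\subseteq\sigma\setminus U$, where $e=\sigma$ if $v$ is a coordinate of $X$, and $|e|=2$ if $v$ is a threshold variable. We claim that some short $w\subseteq U\cup\sigma$ has $w\cdot e=1$.

Let $\varphi(X)$ be $v$ itself in the first case, and the indicator of $s>l$ in the second. Then

$$\Pr\big(\varphi(X)\ne\varphi(X+e)\big)\ge2^{-42}-o(1).$$

This is clear in the first case. In the second, apply step 1 to a configuration that vanishes on $e$ and whose sum is the even member of $\{l-1,l\}$. Such a configuration exists because $|\sigma|$ is even.

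If the claim failed, Lemma 3 would make the law of $X_{U\cup\sigma}$ invariant under adding $e$, up to $o(1)$. This addition does not change the conditional law of the parents. Any guess based on the parents would then miss $\varphi(X)$ and $\varphi(X+e)$ with the same probability, up to $o(1)$. It would therefore miss $v$ with probability at least $2^{-43}-e^{-\alpha/2}-o(1)$. This exceeds $2^{-44}$, a contradiction.

*3. Counting.* Let $F$ be the union of the scopes of the unpredicted variables, and suppose $|F|<\rho m$. Process the variables in an order consistent with the arrows. We maintain a collection $I$ of rows, initially empty, such that $Y=F\cup\bigcup I$ contains the scopes of all processed variables, and

$$|Y|\le|F|+32|I|,\qquad|I|\le\rho m/4.\tag{16}$$

If the scope $\sigma$ of the next variable $v$ lies in $Y$, nothing changes. Otherwise $v$ is predicted, the scopes of its parents lie in $Y$, and there are three cases.

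- *$v=X_j$.* Step 2 gives a short $w\subseteq Y\cup\{j\}$ containing $j$. Its expansion uses $t\ge1$ rows outside $I$, which we add to $I$. Every new point other than $j$ occurs in at least two of them. Hence there are at most $1+21t\le32t$ new points.
- *$v$ is a threshold variable and $|\sigma\setminus Y|=1$.* Add the row $\sigma$, which brings one new point.
- *$v$ is a threshold variable and $|\sigma\setminus Y|\ge2$.* Apply step 2 with $e\subseteq\sigma\setminus Y$. The row $\sigma$ and all rows of $I$ are orthogonal to $e$, so $w$ uses $t\ge1$ further rows. Add these and $\sigma$. Every new point outside $\sigma$ occurs in at least two of the $t$ rows. Hence there are at most $42+21t\le32(t+1)$ new points.

In each case the first inequality of (16) persists, and at most $\rho m/4+1$ rows are added. So (13) still applies and gives $36|I|\le|F|+32|I|$. Hence $|I|\le|F|/4$, which restores the second inequality.

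At the end $Y$ contains all $m$ points, whereas $|Y|\le9|F|<m$. This contradiction shows that $|F|\ge\rho m$. Each scope has at most $42$ points, and the lemma follows. *Q.E.D.*

**Proof of Theorem 4:** Since $h(t)\ge\min(t,1-t)$, an unpredicted variable has conditional entropy at least $2^{-44}$ given its parents. By Lemma 5, the conditional entropies in (2) sum to at least $2^{-44}\rho m/42$. This constant does not depend on $\beta$. Fix $\beta$ so large that (15) is at most half of this amount for large $m$. The right side of (2) for $P_0$ is then $\Omega(m)$, for every graph with at most $c_0m$ parents per node.

Now let $g$ be non-attractive. For some two of its arguments and some setting of the others, its mixed second difference is negative. At that setting, a positive multiple of $g$ equals any prescribed repulsive link, up to biases and a constant. Replace each link of $P_0$ by such a multiple, using fresh variables for the other arguments, and correct the biases. Give the fresh variables large biases toward the chosen setting.

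The resulting $g$-net has $O(m)$ variables, bounded degree and bounded strength. For fixed $m$, as the fresh biases grow, its law tends to the product of $P_0$ and a point mass. Constant variables contribute no entropy and are of no use as parents. The right side of (2) is continuous in the law, and there are finitely many graphs, so half of the lower bound holds at some finite biases. A sufficiently small $c$ completes the proof. *Q.E.D.*

## 6. SUMMARY

The cost of filling in a Markov net is governed by its graph. Once a small loss per variable is allowed, the deciding factor for binary nets of bounded strength is the type of interaction. Attractive interactions admit a bounded number of parents on every graph and in every ordering. Every other interaction, on suitable graphs of bounded degree, requires a number of parents proportional to the size of the network.

Two questions remain open here. We do not know whether the number of parents in Theorem 1 can be made polynomial in $B/\varepsilon$. Nor do we know whether the bound on strength can be removed when only $D(P\|Q)\le\varepsilon n$ is required.
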